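# Accelerated Parameter-Free Stochastic Optimization at the Tuned Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an accelerated method for stochastic convex optimization that knows neither the smoothness $\beta$, the variance $\sigma^2$, nor the initial distance $d_0$. Its high-probability error bound contains the tuned rate $\beta d_0^2/T^2+\sigma d_0/\sqrt T$ with no logarithmic factor. The logarithms multiply only the noise level in the worst single direction and a lower-order term. Adaptation therefore costs a constant factor once the noise has moderately large effective rank. The method takes the same inputs as U-DoG (Kreisler et al. [1]), queries only points within $O(d_0)$ of the initialization, and adapts to Hölder smoothness. For methods that stay this close to the initialization, we show that the remaining terms are necessary up to doubly logarithmic factors.

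## 1 Introduction

This paper is about minimizing a $\beta$-smooth convex function from $T$ unbiased stochastic gradients of variance $\sigma^2$, starting at distance $d_0$ from a minimizer. When the three parameters are known, the method of Lan [2] attains the optimal expected error $O(\beta d_0^2/T^2+\sigma d_0/\sqrt T)$.

Kreisler, Ivgi, Hinder and Carmon [1, Theorem 2] showed that a loose lower bound $r\le d_0$ and a loose upper bound $b$ on the noise are nearly enough. With probability $1-\delta$, their method U-DoG attains the tuned rate plus $bd_0/T$, all multiplied by a factor of order at least $\log^2(d_0/r)\log^4T\log^2(1/\delta)$. Some overhead is known to be necessary for non-smooth problems [3]. However, the instances in [3] are one-dimensional, while gradient noise in large models can spread over many directions.

**Our contribution.** We show that such spreading removes the overhead. Let $\sigma^2$ and $s^2$ bound the trace and the largest eigenvalue of the noise covariance. Our method, ShellGrad, knows neither quantity and guarantees
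$$
f(\hat x)-f(x_\star)=O\left(\frac{\beta d_0^2}{T^2}+\frac{\sigma d_0}{\sqrt T}+\frac{s\,d_0\sqrt\Lambda}{\sqrt T}+\frac{b\,d_0\Lambda}{T}\right) \tag{1}
$$
with probability $1-\delta$, provided $T\gtrsim K\log^2K$. Here $K\asymp\log(2d_0/r)$ and $\Lambda\asymp K\log(K\log T/\delta)$.

If the effective rank $\sigma^2/s^2$ is at least $\Lambda$ and $b\le\sigma\sqrt T/\Lambda$, then (1) is **the tuned rate up to a universal constant**. Even when $s=\sigma$, each term has a smaller factor than in [1]. Proposition 4 shows that the last two terms are essentially unavoidable for methods with stable iterates.

| Method | Factor on $\beta d_0^2/T^2$ | Factor on $\sigma d_0/\sqrt T$ | Needs | Other terms |
|---|---|---|---|---|
| ShellGrad (this work) | $1$ | $1$ | $r,b$ | $sd_0\sqrt{\Lambda/T}+bd_0\Lambda/T$ |
| U-DoG [1] | $K^2\log^4T\log^2\frac1\delta$ | $K^2\log^4T\log^2\frac1\delta$ | $r,b$ | $bd_0/T$, with the same factor |
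| Zhao et al. [4] | $K^2$ | $\sqrt K\log\frac1\delta$ | function values | model selection error |
| Lan [2], in expectation | $1$ | $1$ | $\beta,\sigma,d_0$ | none |

*Table 1: Accelerated guarantees. The two middle rows omit doubly logarithmic factors. In [4], an almost-sure noise bound takes the place of $\sigma$.*

### 1.1 Related work

**Non-smooth stochastic optimization.** Carmon and Hinder obtain a doubly logarithmic overhead using certificates [5], and prove a doubly logarithmic lower bound [3]. A term of order $bd_0/T$ is also necessary [3, 6, 7]. Lawrence et al. [8] remove the overhead from the *sample* complexity, using empirical risk minimization rather than a gradient oracle.

The closest antecedent of our mechanism is the reduction of Cutkosky and Orabona [9], which learns a direction and a magnitude separately. Only the magnitude learner pays a logarithm, and it sees one component of each gradient. From Zhang and Cutkosky [10] we take the idea of cancelling martingale errors with extra regularization. The separation of total and directional noise is familiar from work on the cost of *confidence*, in mean estimation [11] and in optimization [12].

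**Non-stochastic smooth optimization.** With exact oracles, backtracking [13] and auto-conditioning [14] give optimal rates without tuning. Ren et al. [15] extend distance adaptation to Hölder-smooth objectives, with logarithmic overhead.

**Smooth stochastic optimization.** Our iteration combines anytime online-to-batch conversion [16] with optimistic updates, as in UniXGrad [17] and [18]. Our weight update is related to the balance equation of Rodomanov et al. [19], who assume a known diameter. Zhao et al. [4] need no noise bound and also treat Hölder smoothness, but they select among grid points using noisy function values. Ji and Lan [20] adapt to smoothness and variance. Their sample bound depends polynomially on the error in a user-supplied distance guess.

We know of no earlier stochastic gradient method that is parameter-free in $d_0$ and has constant factors on both terms of the tuned rate.

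## 2 Preliminaries and algorithmic framework

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $[a]_+=\max\{a,0\}$. The symbols $O(\cdot)$ and $\lesssim$ hide universal constants only. The initial point is $x_0=0$.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex, with minimum value $f_\star$ attained at $x_\star$. Each oracle call at $x$ returns a fresh sample $\mathcal G(x)$ whose mean $\nabla f(x)$ is a subgradient. For a known function $b$, we have $\|\mathcal G(x)-\nabla f(x)\|\le b(x)$ almost surely.

The inputs are $T$, $\delta\in(0,1)$, $r>0$ and $b(\cdot)$. For the analysis, set
$$
d_0=\|x_\star\|,\qquad D=\sqrt{d_0^2+r^2},\qquad \mathcal B=\{x:\|x\|\le54D\}.
$$
We do not require $r\le d_0$. When it holds, $D\le\sqrt2d_0$.

Let $\sigma^2$, $s^2$ and $b_\star$ be the suprema over $\mathcal B$ of $\operatorname{tr}\operatorname{Cov}\mathcal G(x)$, $\|\operatorname{Cov}\mathcal G(x)\|$ and $b(x)$. For $\nu\in[0,1]$, let $L_\nu\le\infty$ be the least number such that subgradients at $x,x'\in\mathcal B$ differ by at most $L_\nu\|x-x'\|^\nu$, with $0^0=1$. Thus $L_1\le\beta$ for $\beta$-smooth $f$, and $L_0\le2L$ for $L$-Lipschitz $f$.

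The algorithm uses
$$
J=\lceil2\log_2T\rceil+1,\qquad \ell_k=\log\frac{12(k+1)^2J^2}{\delta},\qquad M=2^{22},
$$
$$
\alpha_t=t(t+1),\qquad A_t=\sum_{i\le t}\alpha_i,\qquad \tau_t=\frac{\alpha_t}{A_t}=\frac3{t+2}.
$$
The bounds use
$$
K=\lceil\log_2(72D/r)\rceil,\qquad \ell=\ell_{K+J},\qquad \Lambda=K\ell,\qquad \kappa_\nu=\min\{K,1/\nu\}.
$$

**The regularizer.** Let $N(u)=\sqrt{\|u\|^2+r^2}$ and $v(u)=\nabla N(u)=u/N(u)$. For $k\ge0$ put $R_k=2^kr$, and define $\varphi_k$ on $[0,\infty)$ by
$$
\varphi_k(0)=\varphi_k'(0)=0,\qquad \varphi_k''=R_k^{-1}\mathbf 1_{[R_k/4,\,4R_k]}.
$$
Given a scale $\Gamma>0$ and weights $h_k\ge0$, set
$$
H_t=\Gamma(t+1),\qquad \Psi_t(a)=H_ta+\sum_kh_k\varphi_k(a),\qquad \psi_t=\Psi_t\circ N.
$$
These symbols always refer to the current weights.

The term $H_tN$ has curvature orthogonal to the radius at every scale, so a single coefficient handles the total noise at all scales. Radial curvature has to be bought separately for each shell $N\approx R_k$, through $h_k$, but it only has to handle noise in one direction. Smoothness requires $h_k$ to be proportional to $\beta R_k$, and these requirements sum geometrically. This is why the first two terms of (1) have no logarithm.

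**Presenting ShellGrad.** The method runs in *epochs*, each with a fixed $\Gamma$. An epoch consists of *trials*, each using at most three oracle calls.

> **Algorithm 1: ShellGrad**
>
> Set $\Gamma=\Gamma_0:=\|\mathcal G(0)\|+b(0)$ and $\bar r=2r$. If $\Gamma_0=0$, return $0$, which is optimal. Otherwise record the point $0$ with score $\Gamma_0$.
>
> Each epoch starts with $t=1$, $x_0=S_0=0$ and all $h_k=0$. It repeats the following trial.
>
> 1. **Hint.** Let $y=\arg\min_u\{\langle S_{t-1},u\rangle+\psi_{t-1}(u)\}$. Draw $m\sim\mathcal G((1-\tau_t)x_{t-1}+\tau_ty)$.
> 2. **Probe.** Let $z=\arg\min\{\langle S_{t-1}+\alpha_tm,u\rangle+\psi_t(u):\tau_tN(u)\le\bar r\}$ and $x=(1-\tau_t)x_{t-1}+\tau_tz$. Draw $\tilde g\sim\mathcal G(x)$. The *level* of the trial is the $k$ with $R_k\le\max\{N(y),N(z)\}<2R_k$. Put $q=2\ell_k\alpha_tb(x)+\Gamma/T$.
> 3. **Stiffen.** If $h_k<M(\alpha_t\|\tilde g-m\|+q)$, set $h_k$ to twice the right-hand side and end the trial.
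> 4. **Expand.** If $\tau_tN(z)=\bar r$, check test (a) below. If it holds, double $\bar r$ and end the trial. If it fails, restart.
> 5. **Update.** Draw $g\sim\mathcal G(x)$. Set $x_t=x$ and $S_t=S_{t-1}+\alpha_tg$. Increase $h_k$ by the amount $\omega$ in (2).
> 6. **Certify.** If tests (a), (b) and (c) hold, record $x_t$ with score $\Gamma/t^2$ and increase $t$ by one. Otherwise restart.
>
> A *restart* ends the trial and the epoch, doubles $\Gamma$, and keeps $\bar r$. Stop after $T$ trials or $J$ restarts. Return a recorded point $\hat x$ of least score.

Within an epoch, a subscript $i$ refers to the trial that made the $i$-th update. Let $I_k$ be the set of updates made so far at level $k$, and put $\zeta_i=\alpha_i(g_i-\tilde g_i)$. Define
$$
W_k=\Big(\ell_k\sum_{i\in I_k}\langle\zeta_i,v(z_i)\rangle^2\Big)^{1/2}+\max_{i\in I_k}q_i,
$$
with $W_k=0$ if $I_k$ is empty. Writing $\Delta=\alpha_t(g-m)$, the increment in step 5 is
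$$
\omega=128\left[\frac{\|\Delta\|^2}{\max\{H_t,h_k\}}+\frac{\langle\Delta,v(y)\rangle^2}{h_k}-\frac{h_k\|z-y\|^2}{16R_k^2}\right]_++640\,(W_k^{\rm new}-W_k^{\rm old}). \tag{2}
$$
The three tests are
$$
\text{(a) }\Psi_t(\bar r)\le2H_t\bar r,\qquad \text{(b) }\|S_t\|\le7H_t,\qquad \text{(c) }\Big(\ell_0\Big\|\sum_{i\le t}\zeta_i\zeta_i^\top\Big\|\Big)^{1/2}+\max_{i\le t}q_i\le\frac{H_t}5.
$$

Sampling twice at $x$ is a device from [1]. Here it keeps $g$ unbiased, because the decision to update is made before $g$ is drawn.

## 3 Pathwise analysis

Write $\xi_i=g_i-\nabla f(x_i)$. Let $\mathcal E$ be the event that, in every epoch and after every update at which test (c) holds,
$$
\sum_{i\le t}\alpha_i\langle\xi_i,x_\star-z_i\rangle\le H_tD+10\sum_kR_kW_k. \tag{3}
$$
The arguments in this section are deterministic given $\mathcal E$. With exact gradients, $\mathcal E$ always holds. Proofs are in Appendix A.

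### 3.1 General suboptimality bound

The increment (2) is chosen so that each update pays for its own prediction error and leaves a surplus. Let $\Phi_t=\min_u\{\langle S_t,u\rangle+\psi_t(u)\}$.

**Lemma 1.** In every trial, $y$ exists and $\tau_tN(y)\le\frac43\bar r$. An update at level $k$ satisfies $\omega\le2^{-10}h_k$ and
$$
\Phi_t^{\rm after}-\Phi_{t-1}^{\rm before}\ge\alpha_t\langle g,z\rangle+\Gamma N(z)+\omega R_k/64.
$$

The surplus $\omega R_k/64$ cancels the last term of (3), which gives the following bound.

**Proposition 1.** Assume $\mathcal E$. Suppose the current epoch has made $t\ge0$ updates, and that test (c) held after the last one if $t\ge1$. Then for every $u$,
$$
A_t(f(x_t)-f_\star)+\Gamma\sum_{i\le t}N(z_i)\le\langle S_t,u-x_\star\rangle+\psi_t(u)+H_tD. \tag{4}
$$

### 3.2 Iterate stability

We allow individual points $z_i$ to be much farther away than $x_\star$. The oracle is queried only at averages, which the sum on the left of (4) controls.

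**Proposition 2.** On $\mathcal E$, every recorded point with score $\lambda$ has suboptimality at most $30\lambda D$ and norm at most $30D$. Moreover, $\bar r\le18D$ throughout, all queries lie in $\mathcal B$, and all levels are at most $K+J$.

### 3.3 Rate of convergence

It remains to show that some score is small. Let $\xi$ range over the noise vectors of all calls made in trials, and let $y,z$ be the points of the corresponding trial. Define
$$
\mathcal V=\sum\|\xi\|^2,\qquad \mathcal U=\Big\|\sum\xi\xi^\top\Big\|+\sum\langle\xi,v(y)\rangle^2+{\sum}'\langle\xi,v(z)\rangle^2,
$$
where $\sum'$ omits the hint calls. Fix $\nu\in[0,1]$. For a sufficiently large universal constant $C_1$, put
$$
\Gamma_\star=C_1\left(\sqrt{\kappa_\nu}\,L_\nu D^\nu T^{3(1-\nu)/2}+T\sqrt{\mathcal V+\Lambda\mathcal U}+T\Lambda b_\star\right).
$$

**Proposition 3.** On $\mathcal E$, if $T\ge C_1K$, then no epoch with $\Gamma\ge\Gamma_\star$ ends in a restart.

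Few trials stiffen, expand or restart. Counting the others gives the rate.

**Theorem 1.** There is a universal constant $C$ such that, on $\mathcal E$ and for $T\ge CK\log^2K$,
$$
f(\hat x)-f_\star\le3000\,\Gamma_\star D/T^2.
$$

## 4 Analysis in the stochastic case

Proofs for this section are in Appendix B.

### 4.1 Analysis with bounded noise

Two concentration bounds complete the analysis. Neither depends on the dimension.

**Lemma 2.** $\mathbb P(\mathcal E)\ge1-\delta/2$.

**Lemma 3.** With probability at least $1-\delta$, the event $\mathcal E$ holds and $\mathcal V+\Lambda\mathcal U\lesssim T\sigma^2+\Lambda Ts^2+\Lambda^2b_\star^2$.

Combining Lemma 3, Proposition 2 and Theorem 1 proves our main result.

**Theorem 2.** Let Assumption 1 hold and let $T\ge CK\log^2K$. ShellGrad makes at most $3T+1$ oracle calls. With probability at least $1-\delta$, its queries and its output lie in $\mathcal B$, and for all $\nu\in[0,1]$,
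$$
f(\hat x)-f_\star\lesssim\frac{\sqrt{\kappa_\nu}\,L_\nu D^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{\sigma D}{\sqrt T}+\frac{sD\sqrt\Lambda}{\sqrt T}+\frac{b_\star D\Lambda}{T}. \tag{5}
$$

Taking $\nu=1$ gives (1). The first term has no logarithm for any fixed $\nu>0$, and it is $O(LD\sqrt{K/T})$ for $L$-Lipschitz $f$.

Since $\mathcal U\le3\mathcal V$, Theorem 1 also lets us replace the two middle terms by $D\sqrt{\Lambda V_T/T}$, where $V_T=\mathcal V/T$ is the empirical variance. This is the form used in [1].

For $T<CK\log^2K$, Proposition 2 still bounds the error by $30\Gamma_0D\lesssim L_\nu D^{1+\nu}+b_\star D$. In that range the logarithmic factor of [1, Theorem 2] is $\Omega(T^2)$, so that theorem gives no better rate.

### 4.2 From bounded to sub-Gaussian noise

We use a truncation argument in the style of Attia and Koren [21], and check that it preserves both covariance bounds.

**Corollary 1.** In place of the almost-sure noise bound, suppose that
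$$
\mathbb P(\|\mathcal G(x)-\nabla f(x)\|\ge a)\le2e^{-a^2/\hat\sigma(x)^2}\quad\text{for all }a>0,
$$
where $\hat\sigma(\cdot)>0$ is known. Run ShellGrad with $b(x)=\hat\sigma(x)\sqrt{\log(24T/\delta)}$. Then the conclusions of Theorem 2 hold with probability at least $1-2\delta$.

For isotropic Gaussian noise, $s^2=\sigma^2/n$. The tuned rate is then attained whenever $n\ge\Lambda$ and $b_\star\le\sigma\sqrt T/\Lambda$.

### 4.3 Discussion: can the remaining terms be improved?

The first two terms of (1) are necessary even with known parameters [22]. High effective rank does not remove the second. Indeed, minimizing $\frac\beta2\|x-x_\star\|^2$ with $\beta=\sigma/(d_0\sqrt T)$ under isotropic Gaussian noise is the normal means problem on a ball, with minimax error of order $\sigma d_0/\sqrt T$.

For the last two terms, fix $r,b>0$ and $c\ge1$. Consider smooth convex problems on $\mathbb R$ with $d_0\ge r$ and noise at most $b$. Call a method *$(c,\delta)$-stable* if, on each such problem, its queries and output lie in $[-cd_0,cd_0]$ with probability at least $1-\delta$. U-DoG and ShellGrad are both stable with $c=O(1)$.

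**Proposition 4.** Let $\delta<1/4$ and $0\le s\le b/2$. Let $d_0=(4c)^{K'}r$ for an integer $K'\ge1$, and assume $\gamma:=K'\log(1/(4\delta))/T\le1$. Put $\lambda=\max\{s\sqrt\gamma/4,\ b\gamma/10\}$. For every $(c,\delta)$-stable method making $T$ queries, there is a problem with distance $d_0$, smoothness $2\lambda/d_0$, variance at most $s^2$ and noise at most $b$ on which its error is at least $\lambda d_0/4$ with probability greater than $1/2$.

Thus (1) is optimal among stable methods, up to replacing $\log(1/\delta)$ by $\log(K\log T/\delta)$.

Our result has three limitations.

1. **The ball is larger than in [1].** There, $b_\star$ is a supremum over the ball of radius $2d_0$ around $x_\star$. The difference is immaterial for constant $b$, and costs a constant factor when $b$ is a fixed-degree polynomial in $\|x\|$. It can matter when $b$ grows faster.
2. **The guarantee concerns oracle calls.** Finding $y$ and $z$ takes one scalar equation each, but test (c) needs a top eigenvalue. The constants are not optimized, and we make no claim about practical performance.
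3. **The lower bound assumes stability.** Methods that query far-away points may have a better dependence on $K$, as [5] does in the non-smooth case.

## A Proofs for Section 3

### A.1 Geometry of the regularizer

Put $\phi_k=\varphi_k\circ N$. The functions $N$ and $\phi_k$ are nonnegative, convex and continuously differentiable. They are $1$-Lipschitz and $4$-Lipschitz respectively. Where $R_k/2\le N<4R_k$,
$$
\nabla^2\phi_k=\frac{vv^\top}{R_k}+\frac{N-R_k/4}{R_kN}(I-vv^\top)\succeq\frac I{2R_k}. \tag{6}
$$

The gradient $\nabla\psi_t(u)$ is a positive multiple of $u$. Its length is $\pi(\|u\|)$, where $\pi$ is continuous and strictly increasing, with $\pi(0)=0$. This gives:

**(R)** If $\pi(\rho)\ge\|S\|$, then $\langle S,\cdot\rangle+\psi_t$ has a unique minimizer, of norm at most $\rho$. The same holds after any increase in the weights.

Let $B_t(u,u')=\psi_t(u)-\psi_t(u')-\langle\nabla\psi_t(u'),u-u'\rangle$.

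**Lemma 4.** If $N(u)$ or $N(u')$ lies in $[3R_k/4,2R_k]$, then
$$
B_t(u,u')\ge\frac{H_tN(u)}2\|v(u)-v(u')\|^2+\frac{h_k}{4R_k}\min\{\|u-u'\|,R_k/4\}^2.
$$

*Proof.* Bregman divergences are additive and nonnegative, so it suffices to treat $N$ and $\phi_k$. With the unit vector $\hat u=(u,r)/N(u)$, the divergence of $N$ is
$$
N(u)(1-\langle\hat u,\hat u'\rangle)=\tfrac12N(u)\|\hat u-\hat u'\|^2\ge\tfrac12N(u)\|v(u)-v(u')\|^2.
$$

The divergence of $\phi_k$ is $\int_0^1(1-\theta)F''(\theta)\,d\theta$, where $F(\theta)=\phi_k(u'+\theta(u-u'))$. By (6), $F''\ge\|u-u'\|^2/(2R_k)$ on an interval of length $a=\min\{1,R_k/(4\|u-u'\|)\}$ at one end of $[0,1]$. The integral of $1-\theta$ over that interval is at least $a^2/2$. ∎

### A.2 Proof of Lemma 1

We use induction over trials. At the start of an epoch, $y=0$ and $\tau_1N(y)=r\le\bar r$. Stiffening preserves the claim about $y$ by (R), and expansion only increases $\bar r$.

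Consider an update. Write $R=R_k$ and $\epsilon=2^{-10}$, and let $h$ be the value of $h_k$ before the update. In this proof, $\psi_t$ and $B_t$ use the weights before the update.

Step 3 did not stiffen, so $\|\Delta\|\le\alpha_t\|\tilde g-m\|+q\le h/M$. Also $W_k^{\rm new}-W_k^{\rm old}\le\sqrt{\ell_k}\|\zeta_t\|+q\le2q$. Hence
$$
\|\Delta\|\le\epsilon h,\qquad \omega\le256h/M^2+1280h/M\le\epsilon h.
$$

**The next minimizer.** The constraint on $z$ is inactive, so $\pi(\|z\|)=\|S_{t-1}+\alpha_tm\|$. Start at a point where $N=\max\{N(z),R/2\}$ and move outward by $2\epsilon R$. By (6), this increases $\pi$ by at least $\epsilon h\ge\|\Delta\|$. By (R), the function $\langle S_t,\cdot\rangle+\psi_t+\omega\phi_k$ therefore has a minimizer $w$, and
$$
N(w)\le\max\{N(z),R/2\}+2\epsilon R\le3R.
$$
If $N(z)\ge R/2$, this gives $N(w)\le\frac43N(z)$. Otherwise it gives $N(w)\le R\le N(y)$. Since $w$ is the next $y$ and $\tau_t$ is decreasing, the induction continues.

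**The increase in $\Phi$.** Expanding the objectives around their minimizers $y$ and $z$ gives the identity
$$
\Phi_t^{\rm after}-\Phi_{t-1}^{\rm before}=\alpha_t\langle g,z\rangle+\Gamma N(z)+\Xi,
$$
$$
\Xi=B_{t-1}(z,y)+B_t(w,z)+\langle\Delta,w-z\rangle+\omega\phi_k(w).
$$
We show that $\Xi\ge\omega R/64$.

*Case 1: $\|z-y\|\ge R/4$.* Lemma 4 and $\|w-z\|\le5R$ give
$$
\Xi\ge hR/64-5\epsilon hR\ge hR/128\ge\omega R/64.
$$

*Case 2: $\|z-y\|<R/4$.* Now $N\in[3R/4,2R]$ on the whole segment from $y$ to $z$. Consider the convex function
$$
u\mapsto B_t(u,z)+\langle\Delta,u-z\rangle+\omega(\phi_k(u)-\phi_k(z)).
$$
It vanishes at $z$ and is minimized at $w$. On the sphere $\|u-z\|=R/4$ it is at least $hR/64-5\epsilon hR/4>0$. Hence $\|w-z\|\le R/4$. It follows that $N(w)\ge R/2$ and $\phi_k(w)\ge R/32$.

Since $w-z=N(w)(v(w)-v(z))+(N(w)-N(z))v(z)$,
$$
\langle\Delta,w-z\rangle\ge-N(w)\|\Delta\|\,\|v(w)-v(z)\|-|\langle\Delta,v(z)\rangle|\,\|w-z\|.
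$$
Add Lemma 4 and complete the two squares to get
$$
B_t(w,z)+\langle\Delta,w-z\rangle\ge-\frac{N(w)\|\Delta\|^2}{2H_t}-\frac{R\langle\Delta,v(z)\rangle^2}h.
$$
Using only the second term of Lemma 4, the left side is also at least $-R\|\Delta\|^2/h$. The two bounds together give
$$
B_t(w,z)+\langle\Delta,w-z\rangle\ge-\frac{2R\|\Delta\|^2}{\max\{H_t,h\}}-\frac{R\langle\Delta,v(z)\rangle^2}h.
$$

The Jacobian of $v$ has norm at most $1/N$, so $\|v(z)-v(y)\|\le4\|z-y\|/(3R)$. Therefore
$$
\langle\Delta,v(z)\rangle^2\le2\langle\Delta,v(y)\rangle^2+4\epsilon^2h^2\|z-y\|^2/R^2.
$$
Finally, $B_{t-1}(z,y)\ge h\|z-y\|^2/(4R)$ by Lemma 4, and $\frac14-4\epsilon^2\ge\frac18$. Let $Q\le\omega/128$ be the expression inside the brackets in (2). We conclude that
$$
\Xi\ge-2RQ+\omega R/32\ge\omega R/64.\qquad∎
$$

### A.3 Proof of Proposition 1

At the start of the epoch $\Phi_0\ge0$, and stiffening cannot decrease $\Phi_t$. By (2), the increments at level $k$ sum to at least $640W_k$. Summing Lemma 1 gives
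$$
\langle S_t,u\rangle+\psi_t(u)\ge\sum_{i\le t}\big(\alpha_i\langle g_i,z_i\rangle+\Gamma N(z_i)\big)+10\sum_kR_kW_k. \tag{7}
$$

For any $z$ and $x=(1-\tau_i)x_{i-1}+\tau_iz$, convexity gives the inequality of [16]:
$$
\begin{aligned}
A_i(f(x)-f_\star)-A_{i-1}(f(x_{i-1})-f_\star)&\le\langle\nabla f(x),A_{i-1}(x-x_{i-1})+\alpha_i(x-x_\star)\rangle\\
&=\alpha_i\langle\nabla f(x),z-x_\star\rangle.
\end{aligned} \tag{8}
$$
Sum (8) over the updates and substitute $\nabla f(x_i)=g_i-\xi_i$. Applying (3) and (7) gives (4). ∎

### A.4 Proof of Proposition 2

Since $\Psi_t$ is convex and $\Psi_t(0)=0$, test (a) implies $\Psi_t(a)\le2H_ta$ for all $a\le\bar r$.

**Recorded points.** For the initial point, $f(0)-f_\star\le\|\nabla f(0)\|d_0\le\Gamma_0D$. For a recorded $x_t$, take $u=0$ in (4). By tests (a) and (b), the right side is at most $10H_tD$. Hence
$$
f(x_t)-f_\star\le30\Gamma D/t^2,\qquad \|x_t\|\le\tau_t\sum_{i\le t}N(z_i)\le30D.
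$$

**Expansions.** Suppose $\bar r$ is doubled when $\bar r>9D$. Write $R=R_k$ and $h=h_k$ for that trial. The point $x_\star$ is feasible in step 2, and $N(z)=\bar r/\tau_t>9D$. Lemma 1 gives $N(y)\le\frac43N(z)$. Hence $N(z)\in[3R/4,2R]$ and $R/4\le\|z-x_\star\|\le3R$. By the optimality of $z$ and Lemma 4,
$$
\langle S_{t-1}+\alpha_tm,z-x_\star\rangle+\psi_t(z)\le\psi_t(x_\star)-hR/64.
$$

Step 3 did not stiffen, so $\alpha_t\|\nabla f(x)-m\|\le h/M$. Add (8) for this trial to (4) at index $t-1$ with $u=z$. Since $\psi_{t-1}=\psi_t-\Gamma N$, we obtain
$$
0\le\psi_t(x_\star)-\frac{hR}{64}+\frac{3hR}M-\Gamma N(z)+H_tD\le3H_tD-\Gamma N(z).
$$
Then $\bar r=\tau_tN(z)<9D$, a contradiction. Thus $\bar r\le18D$ throughout.

**Queries and levels.** By Lemma 1, each query has norm at most $30D+\frac43\bar r\le54D$. Each level satisfies $R_k\le4\bar r/(3\tau_t)\le24DT$, so $k\le K+J$. ∎

### A.5 Proof of Proposition 3

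Fix a moment in an epoch with $\Gamma\ge\Gamma_\star$, and let $t$ be the index of the current trial. We first show that
$$
\sum_{k<K}h_k\le H_t/4. \tag{9}
$$

**One shell.** For update $i$, let $\eta_i$ be $\alpha_i$ times the difference between the noise in $g_i$ and the noise in $m_i$. Put
$$
n_k=|I_k|+1,\qquad \mu_k=\alpha_t\tau_t^\nu L_\nu R_k^\nu n_k^{(1-\nu)/2},
$$
$$
\bar q=2\ell\alpha_tb_\star+\Gamma/T,\qquad Y_k=\sum_{i\in I_k}\langle\eta_i,v(y_i)\rangle^2.
$$

Consider a trial at level $k$ with index $i\le t$, and set $\theta=\|z-y\|/R_k\le4$. Its two query points lie in $\mathcal B$ and are $\tau_i\theta R_k$ apart. Let $p$ be $\alpha_i$ times the difference of the exact gradients at these points. The sequence $\alpha_i\tau_i^\nu$ is nondecreasing and $a^\nu\le a+1$ for $a\ge0$, so
$$
\|p\|^2\le\mu_k^2(n_k\theta^2)^\nu/n_k\le\mu_k^2(\theta^2+1/n_k).
$$
In particular $\|p\|\le5\mu_k$. Every stiffening therefore sets $h_k$ to at most
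$$
h^\circ:=10M(\mu_k+\bar q)+\sqrt{Y_k}.
$$

By Lemma 1, $h_k\le2h^\circ$ when it first exceeds $h^\circ$. After that it changes only through updates. For these, $\Delta=p+\eta_i$ and $h_k\ge8\mu_k$, so the expression in brackets in (2) is at most
$$
\frac{2\|\eta_i\|^2}{H_i}+\frac{2\langle\eta_i,v(y_i)\rangle^2}{h_k}+\frac{4\mu_k^2(\theta^2+1/n_k)}{h_k}-\frac{h_k\theta^2}{16}
\le\frac{2\|\eta_i\|^2}{H_i}+\frac{2\langle\eta_i,v(y_i)\rangle^2}{h^\circ}+\frac{\mu_k}{n_k}.
$$
Summing the increments yields
$$
h_k\lesssim\mu_k+\bar q+\sqrt{Y_k}+W_k+\sum_{i\in I_k}\|\eta_i\|^2/H_i. \tag{10}
$$

**All shells.** For $k<K$ we have $R_k\le72D$. Also $\sum_{k<K}n_k\le2T$ and $\sum_{j<K}2^{-\nu j}\le2\kappa_\nu$. By Hölder's inequality,
$$
\sum_{k<K}R_k^\nu n_k^{(1-\nu)/2}\le(2T)^{\frac{1-\nu}2}\Big(\sum_{k<K}R_k^{\frac{2\nu}{1+\nu}}\Big)^{\frac{1+\nu}2}\lesssim T^{\frac{1-\nu}2}D^\nu\sqrt{\kappa_\nu},
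$$
where we used $\kappa_\nu^{\nu/2}\le2$. Since $t\tau_t^\nu\le3T^{1-\nu}$,
$$
\sum_{k<K}\frac{\mu_k}{t+1}\lesssim\sqrt{\kappa_\nu}L_\nu D^\nu T^{3(1-\nu)/2}.
$$

The sets $I_k$ are disjoint, and $\alpha_i\le T(t+1)$. Cauchy–Schwarz gives
$$
\sum_{k<K}\frac{\bar q+\sqrt{Y_k}+W_k}{t+1}\lesssim T\Lambda b_\star+\frac{K\Gamma}T+T\sqrt{\Lambda\mathcal U}.
$$
The last term of (10) is additive over updates, so it acquires no factor of $K$:
$$
\sum_i\frac{\|\eta_i\|^2}{H_i(t+1)}\le\frac{2T^2\mathcal V}\Gamma.
$$
Altogether, $\sum_{k<K}h_k/H_t\lesssim1/C_1$. This proves (9) for large $C_1$.

**The tests.** For $a\le18D$ we have $\varphi_k(a)=0$ when $k\ge K$, and $\varphi_k(a)\le4a$ otherwise. By (9), $\Psi_t(a)\le2H_ta$. As $\bar r\le18D$, test (a) holds.

The left side of test (c) is at most $\alpha_t\sqrt{2\ell\,\mathcal U}+\bar q\lesssim H_t/C_1$, so (c) holds.

We may therefore apply (4) after the update. If $S_t\ne0$, take $u=-2DS_t/\|S_t\|$, for which $N(u)\le3D$. This gives
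$$
0\le-D\|S_t\|+6H_tD+H_tD,
$$
which is test (b). ∎

### A.6 Proof of Theorem 1

Let $\lambda$ be the least recorded score. By Proposition 2, it suffices to show $\lambda\le100\Gamma_\star/T^2$.

If $\Gamma_\star\ge T^2\Gamma_0$, the initial score is small enough. (Zhao et al. [4] similarly use the trivial bound to limit a search range.)

Suppose that $\Gamma_\star<T^2\Gamma_0$. Since $2^{J-1}\ge T^2$, Proposition 3 shows that fewer than $J$ restarts occur, so all $T$ trials are run. Since $\Gamma_0\le L_\nu D^\nu+2b_\star\le\Gamma_\star$, it also shows that every epoch has $\Gamma\le2\Gamma_\star$.

We count the trials that record no point. There are at most $J$ restarts and $K$ expansions. A stiffening at least doubles its weight, and the new value lies between $\Gamma/T$ and
$$
O\big(T^2(L_\nu D^\nu+\ell b_\star)+\Gamma\big)=O(T^4\Gamma).
$$
Weights never decrease within an epoch, so there are $O(J)$ stiffenings for each epoch and level. In total, $O((K+J)J^2)$ trials record no point. This is at most $T/2$ when $T\ge CK\log^2K$ and $C$ is large.

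An epoch with scale $\Gamma$ records at most $\sqrt{\Gamma/\lambda}$ points. The scales double from one epoch to the next, so
$$
\frac T2\le\frac{\sqrt{2\Gamma_\star/\lambda}}{1-2^{-1/2}}\le5\sqrt{\Gamma_\star/\lambda}.\qquad∎
$$

## B Proofs for Section 4

### B.1 Proof of Lemma 2

We use a standard empirical Bernstein argument; see [23]. Let $X_i$ be martingale differences. Let $\hat X_i$ and $q_i$ be predictable, with $l|X_i-\hat X_i|\le q_i$ for a constant $l>0$. Fix $w>0$. We claim that, with probability at least $1-e^{-l}$, for all $t$,
$$
\Big(l\sum_{i\le t}(X_i-\hat X_i)^2\Big)^{1/2}+\max_{i\le t}q_i\le w\quad\Longrightarrow\quad\sum_{i\le t}X_i\le\tfrac52w. \tag{11}
$$

To prove this, replace $X_i$ and $\hat X_i$ by zero whenever $q_i>w$. Put $\theta=l/(2w)$ and $Z_i=\theta(X_i-\hat X_i)$. Then $|Z_i|\le1/2$, so $e^{Z_i-Z_i^2}\le1+Z_i$. Conditionally on the past,
$$
\mathbb E\,e^{\theta X_i-Z_i^2}\le e^{\theta\hat X_i}(1-\theta\hat X_i)\le1.
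$$
By Ville's inequality, with probability at least $1-e^{-l}$ we have $\sum_{i\le t}X_i\le l/\theta+\theta\sum_{i\le t}(X_i-\hat X_i)^2$ for all $t$. This implies (11).

Now condition on $\Gamma_0$ and fix an epoch. The past at index $i$ is everything observed before $g_i$ is drawn. Terms for updates that never occur are zero. Apply (11) to:

- $X_i=\alpha_i\langle\xi_i,x_\star\rangle/D$, with $l=\ell_0$;
- for each $k\ge0$, $X_i=-\mathbf 1\{i\in I_k\}\,\alpha_i\langle\xi_i,z_i\rangle/(2R_k)$, with $l=\ell_k$ and with $q_i$ set to zero outside $I_k$.

In both cases, define $\hat X_i$ by replacing $\xi_i$ with $\tilde g_i-\nabla f(x_i)$.

Take a union bound over the $J$ epochs, these sequences, and the at most $2J$ values $w=2^j\Gamma/T$ with $0\le j\le\lceil3\log_2T\rceil$. The failure probability is at most
$$
2J^2\Big(e^{-\ell_0}+\sum_ke^{-\ell_k}\Big)\le\delta/2.
$$

When test (c) holds, $\sqrt{\ell_k}\|\zeta_i\|\le q_i\le H_t/5$ for $i\in I_k$. Hence the left side of (c) and every nonzero $W_k$ lie in $[\Gamma/T,\Gamma T^2]$. Round each up to the grid, losing a factor of at most two. By (11), the first sum is at most $H_t$ and the sum for level $k$ is at most $5W_k$. Rescaling and adding gives (3). ∎

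### B.2 Proof of Lemma 3

We may assume $0<b_\star<\infty$. We use the intrinsic-dimension form of the matrix Chernoff method [24], which we prove for adapted sequences.

Let $\chi_1,\dots,\chi_{3T}$ be adapted vectors of norm at most $b_\star$. Suppose their conditional second-moment matrices have trace at most $\sigma^2$ and norm at most $s^2$. Put
$$
P_i=b_\star^{-2}\sum_{j\le i}\chi_j\chi_j^\top,\qquad F_i=\operatorname{tr}(e^{P_i}-I).
$$
We have $e^{\chi\chi^\top/b_\star^2}\preceq I+2\chi\chi^\top/b_\star^2$. The Golden–Thompson inequality, $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P,Q$, then gives
$$
\mathbb E[F_i\mid\text{past}]\le(1+2s^2/b_\star^2)F_{i-1}+2\sigma^2/b_\star^2.
$$
Thus $\mathbb EF_{3T}\le(6T\sigma^2/b_\star^2)e^{6Ts^2/b_\star^2}$. Since $e^{\|P_i\|}\le1+F_i$, Markov's inequality shows that, with probability at least $1-\delta/8$,
$$
\Big\|\sum_i\chi_i\chi_i^\top\Big\|\le6Ts^2+b_\star^2\log\frac{8(1+6T\sigma^2/b_\star^2)}\delta\le6Ts^2+\frac{6T\sigma^2}\Lambda+2\Lambda b_\star^2. \tag{12}
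$$
The last step uses $\log(1+a)\le a/\Lambda+\log\Lambda$ and $\log(8/\delta)\le\Lambda$.

List the noise vectors of the trial calls in order. Replace a vector by zero if its query lies outside $\mathcal B$, and pad the list with zeros to length $3T$. On $\mathcal E$ this changes neither $\mathcal U$ nor $\mathcal V$, by Proposition 2.

The point $y$ is determined before all calls of its trial, and $z$ is determined before all calls except the hint. So (12) applies to each of the three parts of $\mathcal U$. It also applies to $\mathcal V$, with $\chi=\|\xi\|$ and $\sigma$ in place of $s$. A union bound with Lemma 2 completes the proof. ∎

### B.3 Proof of Corollary 1

Fix a query point with noise $\xi$, and write $b=b(x)$ and $\eta=\delta/(12T)$. Then $\mathbb P(\|\xi\|>b)\le\eta$. Let $\xi'=\xi\mathbf 1\{\|\xi\|\le b\}$ and $\mu=\mathbb E\xi'$. Since $\mathbb E\xi=0$,
$$
\|\mu\|\le b\eta+\int_b^\infty2e^{-a^2/\hat\sigma(x)^2}\,da\le2b\eta.
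$$

Using an independent coin, let $\bar\xi=-b\mu/\|\mu\|$ with probability $p=\|\mu\|/(b+\|\mu\|)\le2\eta$, and let $\bar\xi=\xi'$ otherwise. Then $\mathbb E\bar\xi=0$, $\|\bar\xi\|\le b$ and $\mathbb P(\bar\xi\ne\xi)\le3\eta$. The covariance of $\bar\xi$ is at most that of $\xi$ plus a positive semidefinite matrix of trace $pb^2\le b^2/T$.

Apply Theorem 2 to this modified oracle. The parameters $\sigma$ and $s$ increase by at most $b_\star/\sqrt T$, which the last term of (5) absorbs. The runs with the two oracles coincide except with probability $3\eta(3T+1)\le\delta$. ∎

### B.4 Proof of Proposition 4

We use the biased-coin and rare-event oracles of [3, 6], placed at many scales. For $\rho>0$, define $f_\rho$ by
$$
f_\rho'(x)=\lambda\max\{-1,\min\{1,2(x-\rho)/\rho\}\}.
$$
This function is convex and $(2\lambda/\rho)$-smooth. It is minimized at $\rho$ and has slope $-\lambda$ on $(-\infty,\rho/2]$.

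The base problem is $f_{d_0}$. The alternatives are $f_{\rho_j}$ with $\rho_j=(4c)^jr$ and $0\le j<K'$. The intervals $(\rho_j/2,c\rho_j]$ are disjoint and contained in $(0,d_0/4]$. We choose the oracles as follows.

- **If $\lambda=s\sqrt\gamma/4$,** every oracle returns $\pm s$ with the correct mean. The Kullback–Leibler divergence of one base answer from an alternative answer is at most the $\chi^2$ divergence, which is at most $4\lambda^2/(s^2-\lambda^2)\le0.4\gamma$.
- **Otherwise $\lambda=b\gamma/10$,** and the base oracle is exact. Alternative $j$ returns $b-\lambda$ with probability $p=(f_{\rho_j}'(x)+\lambda)/b\le2\lambda/b$, and $-\lambda$ otherwise. At $x\le d_0/2$ the divergence is $-\log(1-p)\le2p\le0.4\gamma$.

All these oracles have noise at most $b$, and the base oracle has variance at most $s^2$.

Under the base problem, some interval $(\rho_j/2,c\rho_j]$ receives at most $T/K'$ queries in expectation. Let $E$ be the event that a query or the output leaves $[-c\rho_j,c\rho_j]$. Stop the run just before the first such query is answered. Until then, the base oracle and alternative $j$ differ only on $(\rho_j/2,c\rho_j]$. By the chain rule, the divergence between the stopped transcripts is at most
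$$
0.4\gamma T/K'=0.4\log(1/(4\delta)).
$$

By stability, $E$ has probability at most $\delta$ under alternative $j$. If it had probability at least $1/2$ under the base problem, data processing would make the divergence at least $\frac12\log(1/\delta)-\log2=\frac12\log(1/(4\delta))$, a contradiction.

So with probability greater than $1/2$, the output on the base problem is at most $d_0/4$. Its error is then at least $f_{d_0}(d_0/4)-f_{d_0}(d_0/2)=\lambda d_0/4$. ∎
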